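# Adaptive Tube-based Koopman Model Predictive Control: Replacing the Small-Gain Condition by Stabilizability in the Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based model predictive control (MPC) with a linear Koopman model enforces hard constraints on an unknown nonlinear system, provided that the tube fits within the constraints. Its convergence to the origin has been established only under an additional small-gain condition on the modeling error. This paper removes that condition, without reducing the feasible set, by replacing the fixed gain in the final tube with a search among the inputs that the model certifies as safe. For every continuous plant that such inputs can stabilize within a given overshoot bound, the closed loop has an asymptotic gain and converges when the disturbance vanishes. If the plant and the lifting are Lipschitz, and the plant is undisturbed and $C^2$ near the origin, a second tuning needs no overshoot bound and stabilizes exponentially whenever the certified inputs allow it. For $L$-Lipschitz dynamics with $n$ states, $m$ inputs, a Lipschitz lifting and a control Lyapunov function of known Lipschitz constant, a third tuning attains undisturbed cost $O(L^{n+m})$ and asymptotic gain $O(L)$ without knowing $L$. Both orders are worst-case optimal among deterministic controllers.

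## 1 Introduction

Model predictive control relies on a prediction model, which for nonlinear plants is often fitted to data. Koopman models are attractive for this purpose because they are linear in a lifted state and lead to convex on-line problems [1]. They are rarely exact. Zhang, Pan, Scattolini, Yu and Xu [2] therefore combined them with tube-based MPC [3]. Their controller, r-KMPC, is recursively feasible and drives the lifted state to an invariant tube. Their point-wise convergence theorem [2, Theorem 3] additionally requires zero disturbance and a small-gain condition on the Lipschitz constants of the modeling error.

Later work has strengthened the conclusion under hypotheses of a similar kind. Asymptotic or exponential stability is proved in [4–6] for sufficiently small proportional error bounds. For bilinear models, [7] proves input-to-state stability from a constant error bound. Exponential stability under hard constraints is obtained in [8], from a contraction metric valid for every error allowed by a proportional bound. In [9], local stability is derived when the first-order mismatch is below a stability radius.

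In each of these convergence results, a fixed model must be accurate enough to dictate a stabilizing input. Adaptation alone does not remove this need. On the whole real line, no feedback stabilizes all plants $x^+=f(x)+u+w$ once the Lipschitz constant of $f$ reaches $3/2+\sqrt2$ [10]; see [11] for the vector case.

This paper shows that adaptation does remove it once a tube is available. Under the tube assumptions of [2], the contributions are threefold.

1. For continuous plants, the small-gain condition is replaced by stabilizability with tube-admissible inputs, and disturbances are allowed (Theorem 2). This condition is also necessary for convergence under vanishing disturbances with such inputs. The controller needs an overshoot bound, and no deterministic controller covers all these plants without one (Proposition 2).
2. For smooth undisturbed plants with a Lipschitz lifting, which is the setting of [2, Theorem 3], no overshoot bound is needed to obtain exponential stability. A necessary and sufficient condition is given (Theorem 3).
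3. For Lipschitz plants with a Lipschitz control Lyapunov function, the worst-case cost and gain are determined up to constant factors (Theorems 4 and 5).

Several ingredients are borrowed. Switching controllers near the origin is dual-mode MPC [12], and using a coarse model only for safety follows [13,14]. Dense search and the elimination of falsified candidates go back to [15,16]. Propagating failures backwards on a grid that is refined on demand resembles the parti-game algorithm [17], and steering from one annulus to the next is used in [18]. Packing arguments give finite mistake bounds for a fixed objective over a compact model class in [19], and episodic regret bounds in [20]. Here, in contrast, infinitely many scales must be learned along one trajectory, a failure at one scale throws the state back to others, and the plant class of Theorem 2 is not compact.

Section 2 recalls r-KMPC. Section 3 presents the controller and its properties. Section 4 contains an example and the lower bounds, and Section 5 concludes. One technical lemma is proved in the Appendix.

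**Notation:** $\|\cdot\|$ is the maximum norm, $\mathcal B(r)$ is its closed ball of radius $r$ about the origin, and $d=n+m$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. A function is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. A *controller* is a deterministic map from state histories to inputs.

## 2 Control problem and preliminaries

### 2.1 Control problem

The plant is
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad w_k\in\mathcal W_o. \tag{1}$$
The constraint sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact convex neighborhoods of the origin, and $\mathcal W_o\ni0$ is compact. The unknown map $f$ is continuous on $\mathcal X\times\mathcal U$, with $f(0,0)=0$. The state is measured and the disturbance is not. For $Q,R\succ0$ we write
$$J=\sum_{k\ge0}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\qquad w_\infty=\limsup_{k\to\infty}\|w_k\|.$$

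### 2.2 Preliminary robust Koopman MPC

Let $s=\Psi(x)$ be the lifted state and $(A,B,C)$ the Koopman model. The next two assumptions collect what is needed from the design in [2]. They are in force throughout.

**Assumption 1.** $\Psi$ is continuous and $\Psi(0)=0$. There are known compact convex sets $\bar{\mathcal W}\ni0$ and $\mathcal V\ni0$ such that, for all $(x,u,w)\in\mathcal X\times\mathcal U\times\mathcal W_o$ and $y=f(x,u)+w$,
$$\Psi(y)-A\Psi(x)-Bu\in\bar{\mathcal W},\qquad y-C\Psi(y)\in\mathcal V.$$

**Assumption 2.** $F=A+BK$ is Schur stable, and a compact convex set $\mathcal Z\ni0$ satisfies
$$F\mathcal Z\oplus\bar{\mathcal W}\subseteq\mathcal Z,\qquad C\mathcal Z\oplus\mathcal V\subset\operatorname{int}\mathcal X,\qquad K\mathcal Z\subset\operatorname{int}\mathcal U.$$

We use the version of r-KMPC that penalizes the lifted state with a weight $\tilde Q\succ0$, as in the simulations of [2]. At state $x$ it solves
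$$\min_{\hat s_0,\hat u_0,\dots,\hat u_{N-1}}\ \sum_{i=0}^{N-1}\big(\hat s_i^\top\tilde Q\hat s_i+\hat u_i^\top R\hat u_i\big)+\hat s_N^\top P\hat s_N \tag{2}$$
subject to $\hat s_{i+1}=A\hat s_i+B\hat u_i$, $\Psi(x)-\hat s_0\in\mathcal Z$, $\hat s_N\in\mathcal S_f$, and
$$C\hat s_i\in\mathcal X\ominus(C\mathcal Z\oplus\mathcal V),\qquad \hat u_i\in\mathcal U\ominus K\mathcal Z.$$
Here $P-F^\top PF=\tilde Q+K^\top RK$. The closed convex set $\mathcal S_f\ni0$ is invariant under $F$ and satisfies the tightened constraints with $\hat u=K\hat s$. The applied input is
$$u=\hat u_0^*+K(\Psi(x)-\hat s_0^*). \tag{3}$$

If $\Psi(x)\in\mathcal Z$, the optimizer of (2) is zero and (3) reduces to $u=K\Psi(x)$. Convergence of r-KMPC thus depends on one static feedback, and this is the part that we replace.

## 3 Adaptive robust Koopman MPC

This section describes the inputs that the model certifies as safe, builds a search over them, and analyzes the closed loop.

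### 3.1 Admissible inputs of the Koopman model

Choose polytopes $\mathcal Y\supseteq\mathcal Z$ and $\mathcal U_Y\subseteq\mathcal U$ such that
$$F\mathcal Z\oplus\bar{\mathcal W}\subset\operatorname{int}\mathcal Y,\qquad C\mathcal Y\oplus\mathcal V\subseteq\mathcal X,\qquad 0\in\operatorname{int}\mathcal U_Y, \tag{4}$$
$$\Gamma(s):=\{u\in\mathcal U_Y: As+Bu\in\mathcal Y\ominus\bar{\mathcal W}\}\ne\emptyset\quad\text{for all }s\in\mathcal Y. \tag{5}$$

**Proposition 1 (Existence).** Such polytopes exist within any prescribed neighborhoods of $\mathcal Z$ and $K\mathcal Z$, with $Ks\in\Gamma(s)$ for all $s\in\mathcal Y$.

**Proof.** Take an ellipsoidal neighborhood $\mathcal D$ of the origin with $F\mathcal D\subseteq\lambda\mathcal D$ and $0<\lambda<1$. For $\epsilon>0$ there is a polytope with
$$\mathcal Z\oplus\lambda\epsilon\mathcal D\subseteq\mathcal Y\subseteq\mathcal Z\oplus\epsilon\mathcal D.$$
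Then $\mathcal Z\subset\operatorname{int}\mathcal Y$ and $F\mathcal Y\oplus\bar{\mathcal W}\subseteq\mathcal Z\oplus\lambda\epsilon\mathcal D\subseteq\mathcal Y$. Put $\mathcal U_Y=K\mathcal Y\oplus\mathcal B(\epsilon)$. For small $\epsilon$, the remaining inclusions follow from Assumption 2. $\square$

Let $\Omega=\{x\in\mathcal X:\Psi(x)\in\mathcal Y\}$, which is a compact neighborhood of the origin. An input $u\in\Gamma(\Psi(x))$ is called *admissible* at $x\in\Omega$. By Assumption 1 and (4), it keeps the next state in $\Omega$ for every disturbance. An *admissible trajectory* is an undisturbed trajectory in $\Omega$ with admissible inputs.

Let $\pi(s,a)$ be the Euclidean projection of a trial input $a\in\mathbb R^m$ onto $\Gamma(s)$. The minimizer of a strictly convex quadratic program is continuous and piecewise affine, with finitely many pieces, in parameters that enter the linear term and the right-hand sides affinely [21]. Hence $\pi$ is Lipschitz on $\mathcal Y\times\mathbb R^m$. The filtered plant
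$$g:\Omega\times\mathbb R^m\to\Omega,\qquad g(x,a)=f\big(x,\pi(\Psi(x),a)\big),$$
is continuous, and it is Lipschitz if $f$ and $\Psi$ are. By (4), all small inputs are admissible at small states, so $g=f$ near the origin.

**Definition 1 (Stabilizability in the tube).** An *envelope* is a function $\sigma\in\mathcal K$ with $\sigma(r)\ge r$. The plant is *stabilizable in the tube with envelope $\sigma$* if every $x_0\in\Omega$ starts an admissible trajectory with
$$(x_t,u_t)\to0,\qquad \sup_t\|(x_t,u_t)\|\le\sigma(\|x_0\|).$$
It is *exponentially stabilizable in the tube* if one can achieve $\|(x_t,u_t)\|\le c\rho^t\|x_0\|$ with fixed $c\ge1$ and $\rho\in(0,1)$.

**Definition 2 (Lipschitz class).** For $L,c\ge1$, the plant belongs to $\mathcal P(L,c)$ if $g$ is $L$-Lipschitz and there is a $c$-Lipschitz function $V:\Omega\to[0,\infty)$ with $V(0)=0$ such that every $x\in\Omega$ has an admissible input with
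$$V(f(x,u))+\|(x,u)\|\le V(x). \tag{6}$$

The controller is given neither the stabilizing trajectories nor $V$.

**Remark 1.** Suppose, as in [2], that $\Psi$ is Lipschitz with a Lipschitz left inverse, and that the undisturbed residual has norm at most $L_s\|s\|+L_u\|u\|$. In any induced norm, the small-gain condition is
$$\theta:=(L_s+L_u\|K\|)\sum_{i\ge0}\|F^i\|<1. \tag{7}$$
The condition printed in [2] has the norm outside the sum, which does not suffice; see Section 4.1.

Under (7) and $u=Ks$, variation of constants gives $\sum_t\|s_t\|\le M\|s_0\|$ with $M=\sum_i\|F^i\|/(1-\theta)$. Applying this to each tail shows that the tail sums contract by the factor $1-1/M$. With the sets of Proposition 1, condition (7) therefore implies exponential stabilizability in the tube, with a computable envelope. Section 4.1 shows that the converse fails.

### 3.2 Adaptive robust Koopman MPC design

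Fix $r_0$ with $\mathcal X\subseteq\mathcal B(r_0)$ and put $r_j=2^{-j}r_0$. A state has *level* $j$ if $r_j/2<\|x\|\le r_j$, and the origin has level $\infty$. Inside $\Omega$ the controller runs consecutive *episodes*, each of which tries to raise the level. The level of an episode is that of its first state.

A *table* with parameters $(\bar r,T,q)$ consists of lists $\mathcal L_1,\dots,\mathcal L_T$. In a fresh table, each list is the whole grid $(\bar r/q)\mathbb Z^d\cap\mathcal B(\bar r)$ of state–input pairs. The list $\mathcal L_t$ holds the pairs that have not been rejected with $t$ steps to go. Write $[\cdot]$ for rounding to the grid with a fixed tie-breaking rule. A state $x$ is *open at depth $t$* if $t\ge1$, $\|x\|\le\bar r$, and $\mathcal L_t$ contains some pair $([x],a)$.

Each level $j$ has a stage counter $p$, initially $1$, and a table with $q=2^p$. We consider three tunings.

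| Tuning | $\bar r$ | $T$ | Prior information |
|---|---|---|---|
| T1 | $2\sigma(r_j)$ | $p$ | an envelope $\sigma$ |
| T2 | $2p\,r_j$ | $p$ | none |
| T3 | $2c\,r_j$ | $\lceil4c\rceil$ | the constant $c$ |

In T1 and T3 the levels are independent. In T2 they have a common counter, all tables are renewed when it increases, and the levels $j\ge p$ share one table, stored in units of $r_j$.

**Algorithm 1 (Adaptive r-KMPC).**

*Off-line design:* Design r-KMPC, choose sets satisfying (4)–(5), and select a tuning.

*On-line procedure:* Apply (2)–(3) until the first time $k_0$ at which $x_{k_0}\in\Omega$. Then repeat the following episode from the current state $x$.

1. If $x=0$, apply $u=0$ and end the episode. Otherwise let $j$ be the level of $x$.
2. If $x$ is not open at depth $T$ in the table of level $j$, increase $p$ by one and take a fresh table. Set $t=T$.
3. Choose any $a$ with $([x],a)\in\mathcal L_t$, for instance the first one nearest to $K\Psi(x)$. Apply $u=\pi(\Psi(x),a)$ and measure the next state $y$.
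4. If $\|y\|\le r_j/2$, end the episode as a *success*.
5. Otherwise, if $y$ is open at depth $t-1$, set $x\leftarrow y$ and $t\leftarrow t-1$, and return to step 3.
6. Otherwise, delete from $\mathcal L_t$ all pairs at distance at most $\|y\|/q$ from $([x],a)$, and end the episode as a *failure*.

Three facts follow directly. An episode lasts at most $T$ steps. At each of its steps $\|(x_k,a_k)\|\le\bar r$. Each failure deletes at least one pair, so a table suffers only finitely many failures.

### 3.3 Closed-loop property analysis

Let $\mathcal X_0$ be the union of $\Omega$ and the set of states in $\mathcal X$ at which (2) is feasible. The first result follows from the tube argument of [2,3].

**Theorem 1 (Recursive feasibility and robustness).** Under Assumptions 1–2, for every $x_0\in\mathcal X_0$ and every disturbance sequence, Algorithm 1 is well defined and $(x_k,u_k)\in\mathcal X\times\mathcal U$ for all $k$. The time $k_0$ is bounded by a constant that depends only on the off-line design. For $k\ge k_0$, one has $\Psi(x_k)\in\mathcal Y$ and $u_k\in\mathcal U_Y$.

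**Proof.** Let $k<k_0$, and suppose that $x_k\in\mathcal X$ and (2) is feasible. Then $u_k\in\mathcal U$ and
$$\Psi(x_{k+1})-\hat s_1^*\in F\mathcal Z\oplus\bar{\mathcal W}\subseteq\mathcal Z.$$
The tightened constraints give $x_{k+1}\in\mathcal X$. The shifted solution, completed by $K\hat s_N^*$, is feasible at time $k+1$, and the optimal value falls by at least the first stage cost.

By (4), there is $\vartheta>0$ such that a first stage cost below $\vartheta$ forces $\Psi(x_{k+1})\in\mathcal Y$. The optimal value is at most some $\bar J$, because the decision variables range over a bounded set. Hence $k_0\le1+\bar J/\vartheta$. From time $k_0$ on, all inputs are admissible, so the state stays in $\Omega$. $\square$

The main task is to show that the search eventually stops rejecting useful inputs. Fix $0<r\le\bar r$ and margins $\eta>0$ and $0<\delta\le r$. For $z\in\Omega\times\mathbb R^m$, let
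$$\mathcal N(z)=\{y\in\Omega:\ \|y-g(z')\|\le\delta\text{ for some }z'\in\Omega\times\mathbb R^m\text{ with }\|z'-z\|\le\eta\}.$$
Put $G_0=\Omega\cap\mathcal B(r/2)$ and
$$G_t=G_0\cup\{x\in\Omega:\ \exists a\text{ with }\|(x,a)\|\le\bar r\text{ and }\mathcal N(x,a)\subseteq G_{t-1}\}. \tag{8}$$
These sets grow when $t$ or $\bar r$ increases, and when $\eta$ or $\delta$ decreases. We call $(T,\eta,\delta)$ a *certificate for $(r,\bar r)$* if $\Omega\cap\mathcal B(r)\subseteq G_T$. Certificates are used only in the analysis.

**Lemma 1 (Existence of certificates).** Let $r>0$.

(a) If the plant is stabilizable in the tube with envelope $\sigma$, there is a certificate for $(r,2\sigma(r))$.

(b) If $g$ is Lipschitz and the plant is exponentially stabilizable in the tube with constants $(c,\rho)$, there are $T$ and $\kappa>0$, independent of $r$, such that $(T,\kappa r,\kappa r)$ is a certificate for $(r,2cr)$.

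(c) If the plant is in $\mathcal P(L,c)$, then $\big(\lceil4c\rceil,\frac r{8cL},\frac r{8c}\big)$ is a certificate for $(r,2cr)$.

The proof is in the Appendix.

**Lemma 2 (No false rejection).** Let $(T,\eta,\delta)$ be a certificate for $(r,\bar r)$. Consider a table with parameters $(\bar r,T,q)$, used with the success test $\|y\|\le r/2$. Suppose that $\|w_k\|\le\delta$ whenever it is used, and that either

(i) $q\ge(\bar r+r_0)/\eta$, or

(ii) $g$ is $L$-Lipschitz and $q\ge\max\{2L,6\bar r/\eta\}$.

Then every $x\in\Omega$ with $r/2<\|x\|\le r$ remains open at depth $T$ forever.

**Proof.** For each $1\le t\le T$ and $x^*\in G_t\setminus G_0$, choose $a^*$ as in (8), and call the pair $([x^*],[a^*])\in\mathcal L_t$ *protected*. It suffices to show that no protected pair is deleted.

Consider the first such deletion, say from $\mathcal L_t$. Let $z^*=(x^*,a^*)$ correspond to a deleted protected pair. Let $z=(x,a)$ be the state and trial input of the failing step, and $y=g(z)+w$ its outcome. Two rounding errors and the deletion radius give
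$$D:=\|z-z^*\|\le(\bar r+\|y\|)/q.$$
In case (i), $\|y\|\le r_0$ yields $D\le\eta$. In case (ii), we have $g(z^*)\in G_{t-1}\subseteq\mathcal B(\bar r)$, so $\|y\|\le\bar r+LD+\delta$. Thus $D\le3\bar r/q+D/2$, and again $D\le\eta$.

It follows that $y\in\mathcal N(z^*)\subseteq G_{t-1}$. If $y\in G_0$, the episode succeeds. Otherwise $t\ge2$, and the protected pair of $y$ is still in $\mathcal L_{t-1}$, so $y$ is open at depth $t-1$. In neither case is step 6 reached, which is a contradiction. $\square$

The proofs of Lemma 1(b) and Lemma 2(ii) do not use compactness. They also apply to a stabilizable linear system, with $\Omega=\mathbb R^n$ and all inputs admissible.

**Theorem 2 (Point-wise convergence and asymptotic gain).** Let Assumptions 1–2 hold.

(a) If the plant is stabilizable in the tube with envelope $\sigma$, there is $\gamma\in\mathcal K$ such that Algorithm 1 with tuning T1 satisfies
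$$\limsup_{k\to\infty}\|(x_k,u_k)\|\le\gamma(w_\infty)$$
for all $x_0\in\mathcal X_0$ and all disturbances. In particular, $w_k\to0$ implies $x_k\to0$, $u_k\to0$ and $\Psi(x_k)\to0$.

(b) Conversely, let $0\in\operatorname{int}\mathcal W_o$. Suppose that some controller with admissible inputs, which may depend on $f$, gives $(x_k,u_k)\to0$ for all $x_0\in\Omega$ and all disturbances with $w_k\to0$. Then the plant is stabilizable in the tube with some envelope.

**Proof.** (a) Put $\bar r_j=2\sigma(r_j)$, and let $(T_j,\eta_j,\delta_j)$ be a certificate for $(r_j,\bar r_j)$. Fix $i\ge1$ and assume
$$w_\infty<\min\{\delta_0,\dots,\delta_{i-1},r_i\}. \tag{9}$$
After a finite time, $\|w_k\|$ stays below this minimum.

Let $j<i$. If the counter of level $j$ were unbounded, a stage with $p\ge T_j$ and $2^p\ge(\bar r_j+r_0)/\eta_j$ would begin after that time. By Lemma 2(i), this stage would never end. Hence level $j$ uses finitely many tables and has finitely many failures.

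From some time on, therefore, $\|w_k\|\le r_i$ and all episodes of level below $i$ succeed. Successes raise the level, so an episode of level at least $i$ then occurs. Every such episode, successful or not, starts and ends in $\mathcal B(b_i)$, where
$$b_i=r_i+\max\{\|g(z)\|:z\in\Omega\times\mathbb R^m,\ \|z\|\le\bar r_i\}.$$
The other episodes reduce the norm of the state. By induction, all later episodes start in $\mathcal B(b_i)$. An episode of finite level $j$ that starts at $x$ has $r_j<2\|x\|$. Consequently,
$$\limsup_{k\to\infty}\|(x_k,a_k)\|\le2\sigma(2b_i). \tag{10}$$

Now $b_i\to0$ as $i\to\infty$, and $u=\pi(\Psi(x),a)$ is continuous and vanishes at the origin. So the supremum of $\limsup_k\|(x_k,u_k)\|$, over all $x_0\in\mathcal X_0$ and all disturbances with $w_\infty\le\tau$, tends to zero with $\tau$. This supremum is bounded and nondecreasing in $\tau$, so it has a majorant $\gamma\in\mathcal K$.

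(b) Let $\mu(x)$ be the infimum of $\sup_t\|(x_t,u_t)\|$ over admissible trajectories from $x$ that converge to zero. Taking $w\equiv0$ shows that such trajectories exist, so $\mu$ is bounded on $\Omega$. We claim that $\mu(x)\to0$ as $x\to0$.

Otherwise there are $\epsilon>0$ and $\xi_i\to0$ in $\Omega$ with $\mu(\xi_i)>\epsilon$. Construct a disturbance as follows. For $l=1,2,\dots$, keep $w=0$ until $f(x_k,u_k)$ is so small that
$$w_k=\xi_i-f(x_k,u_k)\in\mathcal W_o\cap\mathcal B(1/l)$$
for some $i$. Apply this $w_k$, and then keep $w=0$ until $\|(x,u)\|>\epsilon$. Both waits are finite, because the loop converges under finitely supported disturbances and $\mu(\xi_i)>\epsilon$. The resulting disturbance tends to zero, but $(x_k,u_k)$ does not. This contradiction proves the claim.

By the claim, there is $\sigma\in\mathcal K$ with $\sigma(r)\ge r+\sup_{x\in\Omega\cap\mathcal B(r)}\mu(x)$. It is the required envelope. $\square$

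For smooth plants the small scales are nearly identical, and one table can serve all of them.

**Theorem 3 (Exponential stability).** Let Assumptions 1–2 hold with $w\equiv0$. Let $f$ and $\Psi$ be Lipschitz, and let $f$ be $C^2$ near the origin. The following are equivalent.

(a) The linearization $(A_0,B_0)$ of $f$ at the origin is stabilizable, and from every state of $\Omega$ some admissible trajectory comes arbitrarily close to the origin.

(b) There are $M\ge1$ and $\lambda\in(0,1)$ such that Algorithm 1 with tuning T2 satisfies $\|(x_k,u_k)\|\le M\lambda^k\|x_0\|$ for all $x_0\in\mathcal X_0$ and $k\ge0$.

(c) The plant is exponentially stabilizable in the tube.

**Proof.** Clearly (b) implies (c). Under (c), divide the stabilizing trajectory from $\epsilon\xi$ by $\epsilon$, and let $\epsilon\to0$ along a diagonal subsequence. The limit is a decaying trajectory of $(A_0,B_0)$ from the arbitrary state $\xi$. Hence (a) holds.

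Assume (a). A linear feedback exponentially stabilizes an open neighborhood of the origin with admissible inputs. By continuity of $g$ and compactness of $\Omega$, this neighborhood can be reached from all of $\Omega$ in a bounded number of steps. This gives (c). It remains to prove (b). Let $L\ge1$ be a Lipschitz constant of $g$.

We first show that a sufficiently late stage never ends. By Lemmas 1(b) and 2(ii), a table of level $j<p$ cannot cause the counter to increase once
$$p\ge\max\{T,c\},\qquad 2^p\ge\max\{2L,12p/\kappa\}.$$
For $j\ge p$ and large $p$, the ball $\mathcal B(2pr_j)$ lies in the region where $g=f$ is $C^2$. In units of $r_j$, the shared table therefore sees transitions
$$\xi^+=A_0\xi+B_0\alpha+e,\qquad \|e\|=O(p^2r_j)=O(p^22^{-p}).$$
Apply Lemmas 1(b) and 2(ii) to $(A_0,B_0)$, with $r=1$, $\bar r=2p$ and disturbance $e$. For large $p$, the shared table cannot cause an increase either. Thus the counter never exceeds some $p^*$ that is independent of $x_0$.

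Each stage has finitely many tables, so there are at most $N^*$ failures in all, with $N^*$ independent of $x_0$. A failure at level $j$ ends in $\mathcal B(2p^*Lr_j)$, and so lowers the level by at most $l^*=\lceil\log_2(2p^*L)\rceil$. A success raises the level, and an episode lasts at most $p^*$ steps. If $x_{k_0}$ has level $j_0$, the episode running at time $k\ge k_0$ therefore has level at least
$$j_0+\lfloor(k-k_0)/p^*\rfloor-N^*(l^*+1).$$
Since $\|(x_k,a_k)\|\le2p^*r_j$ during an episode of level $j$, and $\pi$ and $\Psi$ are Lipschitz, (b) follows for $x_0\in\Omega$ with $\lambda=2^{-1/p^*}$. It extends to $\mathcal X_0$ with a larger $M$, because $k_0$ and $\mathcal X\times\mathcal U$ are bounded and $\|x_0\|$ is bounded away from zero outside $\Omega$. $\square$

The constants above depend on the plant. The next result is uniform over a class.

**Theorem 4 (Cost and gain).** Let Assumptions 1–2 hold and let $\Psi$ be Lipschitz. There is a constant $M$, depending only on $c$, the weights and the off-line design, with the following property. For every $L\ge1$, every plant in $\mathcal P(L,c)$ and every $x_0\in\mathcal X_0$, Algorithm 1 with tuning T3 satisfies:

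(a) if $w\equiv0$, then $J\le ML^{n+m}$ and, for all $0<\epsilon\le1$,
$$\#\{k:\|(x_k,u_k)\|>\epsilon\}\le ML^{n+m}\log(2/\epsilon);$$

(b) for every disturbance, $\limsup_k\|(x_k,u_k)\|\le ML\,w_\infty$.

**Proof.** Below, $M$ may change from line to line.

(a) By Lemmas 1(c) and 2(ii), a stage with $q\ge96c^2L$ never ends. Hence $q\le192c^2L$ at every level.

We count the failures of level $j$ that end at level $j-l$, where $l\ge0$. Their outcomes satisfy
$$2^{l-1}r_j<\|y\|\le2cLr_j,$$
so $2^l<4cL$. Within one list of one table, step 6 forces the grid pairs used in these failures to be more than $2^{l-1}r_j/q$ apart. They lie in a cube of side $4cr_j$, so there are at most $(1+8cq2^{-l})^d$ of them. Summing over the lists and over $q=2,4,\dots$ bounds the number of these failures, for each $j$, by
$$E_l=M\big(\log(2L)+L^d2^{-ld}\big).$$

Now fix a level $i$. It has at most $\sum_lE_l$ failures. Each success at level $i$ moves the state to a level above $i$. Between two such successes, some failure must lead from a level above $i$ to a level at most $i$. For a drop of $l$ levels, there are at most $l$ possible starting levels of such a failure. The number of episodes of level $i$ is therefore at most
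$$1+\sum_{l:\,2^l<4cL}(l+1)E_l\le M\big(\log^3(2L)+L^d\big)\le ML^d.$$
Each of these episodes lasts at most $\lceil4c\rceil$ steps, during which $\|(x_k,u_k)\|\le Mr_i$. Summing over $i$, and adding the bounded number of steps before $k_0$, proves both estimates.

(b) The derivation of (10) applies with $\sigma(r)=cr$, the fixed horizon $\lceil4c\rceil$, and $\delta_j=r_j/(8c)$. Since $b_i\le(2cL+1)r_i$,
$$w_\infty<\frac{r_i}{8c}\quad\Longrightarrow\quad\limsup_k\|(x_k,a_k)\|\le4c(2cL+1)r_i.$$
If $w_\infty=0$, let $i\to\infty$. Otherwise take the largest such $i\ge1$, for which $r_i\le16c\,w_\infty$. The Lipschitz property of $\pi$ and $\Psi$ transfers the bound to $u_k$. If no such $i$ exists, then $w_\infty\ge r_1/(8c)$, and the boundedness of $\mathcal X\times\mathcal U$ suffices. $\square$

## 4 Examples and lower bounds

### 4.1 Regulation beyond the small-gain range

Consider
$$x^+=-x/2+u+\varphi(x)+w,\qquad |w|\le0.05,$$
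where $\varphi$ is continuous, $\varphi(0)=0$ and $|\varphi|\le0.1$. Take $\mathcal X=\mathcal U=\mathcal U_Y=[-1,1]$, $\Psi(x)=x$, $A=-1/2$, $B=C=1$, $K=0$ and $\mathcal V=\{0\}$. The sets $\bar{\mathcal W}=\mathcal B(0.15)$, $\mathcal Z=\mathcal B(0.3)$ and $\mathcal Y=\mathcal B(0.5)$ satisfy all design conditions. The input $u=-\varphi(x)$ is admissible and gives $x^+=-x/2$. Every such plant is therefore stabilizable in the tube.

Let $\varphi(x)=-0.1\tanh(10\ell x)$ with $\ell>1/2$, and let $w\equiv0$. On $\mathcal Z$, r-KMPC applies $u=0$. The origin is then repelling and has no other preimage, so no nonzero initial state in $\mathcal Z$ converges to it. For $\ell=1$ one has $L_u=0$ and $L_s|\sum_iF^i|=2/3$, which shows that the norm in (7) must be inside the sum. In contrast, Theorem 3 gives exponential stability for every $\ell$ with the same controller.

For $\varphi(x)=0.1\sqrt{|x|}$, the model admits no proportional error bound at all. Theorem 2 still applies, with $\sigma(r)=r+\sqrt r$.

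### 4.2 Optimality of the cost and the gain

In the rest of this section we use the design $\Psi(x)=x$, $A=0$, $B=0$, $K=0$, $C=I$, $\mathcal V=\{0\}$, and
$$\mathcal X=\mathcal Y=\mathcal B(4),\qquad\mathcal U=\mathcal U_Y=\mathcal B(1),\qquad\mathcal W_o=\mathcal B(1),\qquad\bar{\mathcal W}=\mathcal Z=\mathcal B(3). \tag{11}$$
It is valid for every plant with $\|f\|\le2$. Every input in $\mathcal U$ is admissible, so the bounds below apply to all controllers that respect the input constraint. The projection is a saturation, so $g$ and $f$ have the same Lipschitz constant.

**Theorem 5 (Matching lower bounds).** There are $c_0>0$ and $L_0$, depending only on $n,m,Q$, such that the following holds in design (11) for every $L\ge L_0$ and every controller.

(a) For each $\epsilon\in(0,1/4]$, there are a $C^\infty$ plant in $\mathcal P(L,2)$ and an initial state for which, with $w\equiv0$,
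$$J\ge c_0L^{n+m},\qquad\#\{k:\|x_k\|>\epsilon\}\ge c_0L^{n+m}\log(1/\epsilon).$$

(b) Suppose that the controller gives $x_k\to0$ for all plants in $\mathcal P(L,2)$, all initial states and all finitely supported disturbances. Then, for every small $\delta>0$, some plant in $\mathcal P(L,2)$ has a closed-loop trajectory with $w_\infty=\delta$ and $\limsup_k\|x_k\|\ge c_0L\delta$.

**Proof.** (a) Start from $f(x,u)=x/4$ and a state of norm $1/2$. We add traps one at a time. Suppose that the closed loop has reached $\xi$, with $r=\|\xi\|\le1/2$, and that all earlier states and traps lie outside $\mathcal B(5r/4)$.

For an integer $\nu\ge2$, put $h=r/(8\nu)$ and
$$\mathcal C=\xi+\mathcal B(r/4),\qquad\mathcal G_x=\xi+2h\{0,\dots,\nu-1\}^n,\qquad\mathcal G_u=2h\{0,\dots,\nu-1\}^m.$$
Let $v\mapsto v^+$ be a cyclic permutation of $\mathcal G_x$. Present the controller with the past states, followed by $\nu^m-1$ rounds of this cycle starting at $\xi$. At each $v$ it returns $\nu^m-1$ inputs. Each of them is at distance less than $h$ from at most one point of $\mathcal G_u$. So some $a_v\in\mathcal G_u$ is at distance at least $h$ from all of them.

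In either dimension, let $\phi$ be a smooth function with values in $[0,1]$, supported in the open unit cube, with $\phi(0)=1$. For $x\in\mathcal C$, redefine
$$f(x,u)=\frac x4+\sum_{v\in\mathcal G_x}\phi\Big(\frac{x-v}h\Big)\Big(1-\phi\Big(\frac{u-a_v}h\Big)\Big)\Big(v^+-\frac x4\Big). \tag{12}$$
The supports in $x$ are disjoint and interior to $\mathcal C$. The plant is smooth, satisfies $\|f\|\le1$, and is $M_0\nu$-Lipschitz, where $M_0$ depends only on $n,m$. At every $x$, either $u=0$ or one of the $a_v$ gives $f(x,u)=x/4$ with $\|u\|\le\|x\|$. Hence $V=2\|x\|$ satisfies (6). With $\nu=\lfloor L/M_0\rfloor$, the plant lies in $\mathcal P(L,2)$.

The past is unchanged, and the closed loop now follows the cycle for $\nu^n(\nu^m-1)\ge\nu^d/2$ steps, at norm at least $3r/4$. If it never leaves $\mathcal C$, the construction stops. Otherwise let $y$ be the first state outside $\mathcal C$. It is a convex combination of $x/4$ and $v^+$ for some $x,v^+\in\mathcal C$. Considering a coordinate in which $\xi$ attains its norm gives $\|y\|\ge3r/16$, and clearly $\|y\|\le5r/4$. So $y$ lies in no trap, and the next state $\xi'=y/4$ has norm $r'\in[3r/64,5r/16]$.

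Since $5r'/4<\min\{3r/4,\|y\|\}$, the construction can be repeated at $\xi'$. Repeat it while $3r/4>\epsilon$. Either the trajectory stays in one of these traps forever, or it passes through at least a constant multiple of $\log(1/\epsilon)$ of them. The first trap alone gives the bound on $J$.

(b) Only the first coordinates of $x$ and $u$ are needed, with $x^+=x/4$ in the others, so we write the scalar case. Put $H=c_0L\delta$, and let $H+\delta\le1$. Choose smooth functions $b,\chi,\psi$ with values in $[0,1]$ and slopes $O(1/\delta)$ such that:

- $b(0)=0$, and $b(u)=1$ for $|u|\ge\delta/4$;
- $\chi(u)=1$ for $|u|\le\delta/4$, and $\chi(u)=0$ for $|u|\ge\delta/2$;
- $\psi(x)=0$ for $x\le\delta/2$, and $\psi(x)=1$ for $x\ge\delta$.

Define
$$f_1=x/4+Hb(u),\qquad f_2=x/4+(Hb(u)+\delta)\chi(u)\psi(x).$$
For small $c_0$ and large $L_0$, both plants are $L$-Lipschitz. Both satisfy (6) with $V=2\|x\|$: use $u=\delta/2$ for $f_2$ when $x\ge\delta/2$, and $u=0$ in all other cases.

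Run $f_1$ from $x_0=\delta$ with $w\equiv\delta$. Then $x_k\ge\delta$ for all $k$. The same trajectory is produced by $f_2$ under the disturbance $(Hb(u_k)+\delta)(1-\chi(u_k))\in\mathcal W_o$. Since the trajectory does not converge to zero, this disturbance is not finitely supported. Hence $|u_k|>\delta/4$ infinitely often, and at those times $x_{k+1}\ge H$. $\square$

### 4.3 Necessity of the envelope

**Proposition 2.** In design (11), with $n=m=1$, $x_0=1$ and $w\equiv0$, no controller gives $(x_k,u_k)\to0$ for every $C^\infty$ plant that is stabilizable in the tube.

**Proof.** Fix a smooth $h:[-4,4]\to[-2,2]$ with $h'>0$ that fixes $0$ and the points $2^{-j}$, $j\ge1$, and satisfies $|h(x)|<|x|$ elsewhere. A *$j$-bump* is a smooth $\beta\ge0$ supported in $2^{-j}[0.9,1.1]$, with $\beta(2^{-j})>0$, $|\beta'|<h'$, and $C^j$ norm at most $2^{-j}$. For any choice of $j$-bumps, $h-\sum_j\beta_j$ is smooth and increasing, and all its orbits tend monotonically to zero. Fix reference bumps $\beta_j^0$, and a smooth $\chi$ with values in $[0,1]$, $\chi(1)=1$ and $\chi=0$ on $[-1/2,1/2]$.

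Suppose that such a controller exists. We construct bumps $\beta_j$ and increasing times $t_j$, starting from $t_0=-1$. At step $j$, apply the controller to
$$f_j(x,u)=h(x)-\sum_{i<j}\beta_i(x)-\chi(u)\beta_j^0(x)-\sum_{i>j}\beta_i^0(x).$$
This plant is stabilizable in the tube, using $u=1$ on the support of $\beta_j^0$ and $u=0$ elsewhere.

By induction, the states up to time $t_{j-1}$ from the preceding step exceed $2^{-(j-1)}$ and avoid the support of $\beta_{j-1}$. They are therefore reproduced under $f_j$, and $x_{t_{j-1}+1}>2^{-j}$. The map $f_j(\cdot,0)$ is increasing and fixes $2^{-j}$, so the state stays above $2^{-j}$ as long as $|u|\le1/2$. Convergence thus forces a first time $t_j>t_{j-1}$ with $|u_{t_j}|>1/2$. The states $x_0,\dots,x_{t_j}$ exceed $2^{-j}$ and form an orbit of $h-\sum_{i<j}\beta_i$. Choose a $j$-bump $\beta_j$ whose support avoids them.

The plant $f=h-\sum_j\beta_j$ reproduces all these finite histories, and it is stabilized by $u\equiv0$. Yet the controller applies $|u_{t_j}|>1/2$ for every $j$, which is a contradiction. $\square$

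## 5 Conclusions

Once a Koopman tube fits within the constraints, convergence requires no small-gain condition on the modeling error. With an adaptive law inside the tube, it suffices that the plant be stabilizable by admissible inputs within a known envelope. In the smooth undisturbed case, exponential stabilizability by such inputs suffices without an envelope. On the class $\mathcal P(L,c)$ with $c\ge2$, the undisturbed cost has worst-case order $L^{n+m}$ and the asymptotic gain has worst-case order $L$.

The tables grow exponentially with $n+m$, and Theorems 2 and 4 assert convergence but not Lyapunov stability. The lower bounds concern deterministic controllers and the worst case over designs. Randomized controllers and structured modeling errors are not analyzed here.

## Appendix A Construction of the certificates

We prove Lemma 1. An admissible trajectory of $f$ is also a trajectory of $g$, with $a_t=u_t$.

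(a) Let $x_0\in\Omega\cap\mathcal B(r)$. Take a trajectory from Definition 1 and a time $t$ with $\|x_t\|<r/2$. Then $x_t$ is interior to $G_0$ relative to $\Omega$. Suppose that $x_{i+1}$ is relatively interior to $G_{t-i-1}$ for some positive margins. Since $\|(x_i,u_i)\|\le\sigma(r)<\bar r$, continuity of $g$ shows that, after reducing the margins, $a=u_i$ satisfies (8) at all states of $\Omega$ near $x_i$. By backward induction, a relative neighborhood of $x_0$ lies in $G_t$. Cover $\Omega\cap\mathcal B(r)$ by finitely many such neighborhoods, and take the largest horizon and the smallest margins.

(b) Let $L\ge1$ be a Lipschitz constant of $g$. Choose $T$ with $c\rho^T\le1/4$, and put $\epsilon_i=(3L)^{i-T}r/4$ and $\eta=\delta=\epsilon_0$. Along a stabilizing trajectory from $x_0\in\Omega\cap\mathcal B(r)$, we claim that
$$\Omega\cap(x_i+\mathcal B(\epsilon_i))\subseteq G_{T-i},\qquad 0\le i\le T.$$
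For $i=T$ this follows from $\|x_T\|\le r/4$. For $i<T$ and $x$ in the set on the left, we have $\|(x,u_i)\|\le cr+r/4\le2cr$. Every point of $\mathcal N(x,u_i)$ is within
$$L(\epsilon_i+\eta)+\delta\le3L\epsilon_i=\epsilon_{i+1}$$
of $x_{i+1}$. Backward induction proves the claim, and (b) follows with $\kappa=(3L)^{-T}/4$.

(c) We show by induction that
$$\{x\in\Omega:V(x)\le r\min\{c,t/4\}\}\subseteq G_t.$$
For $t=0$ this holds because (6) gives $\|x\|\le V(x)$. Let $t\ge1$, let $x\notin G_0$ belong to the set on the left, and take $u$ from (6). Then $r/2<\|(x,u)\|\le cr$, and every $y\in\mathcal N(x,u)$ satisfies
$$V(y)\le V(x)-r/2+c(L\eta+\delta)=V(x)-r/4.$$
Thus $y\in G_{t-1}$, and so $x\in G_t$. Since $V\le cr$ on $\Omega\cap\mathcal B(r)$, the horizon $\lceil4c\rceil$ suffices. $\square$
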